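# On Fully Affine Invariant Descent Directions: A Short Proof of a Theorem of Dai, Jarre, and Lieder

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Consider a rule that computes a descent direction from finitely many derivatives at finitely many support points. Under a local consistency assumption, Dai, Jarre, and Lieder showed that such a rule cannot be invariant under both linear changes of the $n\ge2$ variables and positive scalings of the objective, not even for coercive polynomials with a nonsingular Hessian at the base point. For rules that accept arbitrary distinct support points, this theorem is proved here in a few lines, using one diagonal matrix and no consistency assumption. Locally consistent rules that accept only some sets of support points are also settled. For these the theorem holds if $n\ge3$, even without scaling invariance. For $n=2$ it holds if a collinear set is accepted, and it fails otherwise.

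**Key words:** Affine invariance, scaling invariance, descent direction.

## 1 Introduction

Newton's method does not depend on the choice of linear coordinates. This property underlies its convergence theory in [2] and the analysis of interior-point methods in [5], and it is shared by suitably initialized quasi-Newton methods [4]. For a nonconvex function, however, the Newton step need not point downhill, and one may ask whether some other rule is invariant and always yields descent.

A negative answer was given by Dai, Jarre, and Lieder [1, Theorem 3.1]. They consider rules that use $p\ge2$ derivatives at $m$ points and whose normalized output tends to a descent direction depending on the function alone as the points contract to the first one. Their theorem states that no such rule is fully affine invariant, even for coercive polynomials with nonzero gradient and nonsingular Hessian at the first point. Their proof is the only earlier one known to us. On the positive side, the affine normal of a level set provides a descent direction whenever the Hessian is nonsingular on the tangent space, see the recent paper [6, Theorem 4.1].

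The proof in [1] invokes the limit assumption to regard the rule as a function of the gradient and the Hessian. It then matches a hyperbolic rotation with a scaling factor and identifies an eigenvector of the resulting matrix with the Newton direction. The proof below replaces these steps with one observation: *the support points can be placed on a line that the symmetry leaves fixed.* The rule then receives the same input before and after the transformation, so there is no dependence on the points to eliminate and no limit to take.

Two ingredients are taken from [1]. For $n=2$, our quadratic function and its symmetry are those of [1] in coordinates that make the symmetry diagonal. The term that enforces coercivity is also theirs. The principle that an invariant rule inherits the symmetries of its input is standard.

Section 2 fixes the definitions. The theorem and its complete proof are in Section 3.1. The remainder is not used in that proof: Section 3.2 treats rules that restrict their support points, including a planar case in which the conclusion fails, and Section 3.3 revisits the convex case. Section 4 concludes.

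### 1.1 Notation

Throughout, $n\ge2$, $m\ge1$, and $p\ge2$ are fixed integers. The canonical unit vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $\|\cdot\|$ is the Euclidean norm. We write $D^lf$ for the $l$-th derivative of $f$, $\nabla f=(Df)^T$ for its gradient, and $f\circ A$ for the function $x\mapsto f(Ax)$. A function is *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$.

## 2 Descent rules and examples

A *configuration* is a tuple $X=(x^{(1)},\dots,x^{(m)})$ of distinct support points in $\mathbb R^n$. Matrices and scalars act on it point by point. A direction is sought at $x^{(1)}$. For nonexistence results it suffices to consider $x^{(1)}=0$, and this is assumed from now on.

Let $\mathcal P$ be the class of coercive polynomials with $\nabla f(0)\ne0$, and let $\mathcal P^*$ be its subclass with $\det D^2f(0)\neq0$. More generally, $\mathcal F$ denotes a class of smooth functions with $\nabla f(0)\neq0$ that is closed under $f\mapsto\lambda f\circ A$ for $\lambda>0$ and nonsingular $A$. The next two definitions follow [1, Section 2].

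**Definition 2.1** *A* descent rule *for $\mathcal F$ assigns to every $f\in\mathcal F$ and every configuration $X$ a vector $y=\mathcal R(f,X)$ that satisfies $\nabla f(0)^Ty<0$ and depends only on the data*

$$x^{(k)},\quad D^lf(x^{(k)}),\qquad 1\le k\le m,\quad 0\le l\le p. \tag{1}$$

No continuity is required. Since a rule may ignore part of (1), rules using fewer than two derivatives are included.

**Definition 2.2** *A descent rule is* fully affine invariant *if*

$$\mathcal R(f,X)=A\,\mathcal R(\lambda f\circ A,\;A^{-1}X) \tag{2}$$

*for all $f$ and $X$, all nonsingular $A$, and all $\lambda>0$. It is* affine invariant up to length *if, for $\lambda=1$, the two sides of (2) always agree after normalization.*

The second property is the weaker one and corresponds to [1, Definition 2.3].

### 2.1 Examples

Let $g:=\nabla f(0)$ and $H:=D^2f(0)$ for $f\in\mathcal P^*$. The following formulas, both from [1], satisfy (2) but fail to give descent for some inputs.

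E1. The signed Newton step $-\operatorname{sign}(g^TH^{-1}g)\,H^{-1}g$ gives descent unless $g^TH^{-1}g=0$.

E2. The simplex direction $-\sum_k\operatorname{sign}(g^Tx^{(k)})\,x^{(k)}$ gives descent unless all support points are orthogonal to $g$. In [1] it is used only for $n+1$ affinely independent points.

The input chosen in the next proof has both defects at once.

## 3 Nonexistence of fully affine invariant descent rules

### 3.1 A diagonal symmetry

**Theorem 3.1** *No descent rule for $\mathcal P^*$ in the sense of Definition 2.1 is fully affine invariant.*

**Proof.** Let

$$q(x):=x_1+x_1x_2+\sum_{i=3}^n x_i^2,\qquad A:=\operatorname{Diag}(4,1,2,\dots,2),\qquad x^{(k)}:=(k-1)e_2. \tag{3}$$

Then $q\circ A=4q$ and $AX=X$. The polynomial $r(x):=\prod_{k=1}^m\|x-x^{(k)}\|^{2p}$ grows at least like $\|x\|^4$, and it vanishes at each $x^{(k)}$ together with its first $p$ derivatives. As $\nabla q(0)=e_1$ and $D^2q$ is nonsingular, $f:=q+r$ belongs to $\mathcal P^*$.

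Since $A$ fixes the support points, both $f$ and $\frac14f\circ A=q+\frac14r\circ A$ have the same data (1) as $q$. For $y:=\mathcal R(f,X)$, relation (2) therefore gives

$$y=A\,\mathcal R(\tfrac14f\circ A,\;X)=Ay.$$

Thus $y_1=4y_1$, so $\nabla f(0)^Ty=y_1=0$, and $y$ is not a descent direction. □

This proves [1, Theorem 3.1], including its assertion on coercive polynomials, for every $n\ge2$. Neither local consistency nor invariance under translations has been used. Changing the signs of some of the squares in $q$ produces a counterexample for every signature of a nonsingular indefinite Hessian.

To compare with [1], let $n=2$, $x_1=z_1+z_2$, and $x_2=(z_1-z_2)/2$. Then $q$ becomes the function $\frac12(z_1^2-z_2^2)+z_1+z_2$ used there, and $A$ becomes one of the scaled hyperbolic rotations used there.

### 3.2 Restricted support points

The general format of a rule in [1] imposes no condition on the support points. Yet Example E2 and interpolation methods such as [7] are intended for points in general position, so the theorem of [1] might also be read as a claim about rules with a restricted domain. This reading is settled next.

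Let $\mathcal X$ be a nonempty set of configurations that is closed under all nonsingular matrices, as is needed for (2) to make sense. A descent rule *on $\mathcal X$* is defined as in Section 2, with $X$ confined to $\mathcal X$. In view of E2, an assumption is now necessary. We use the local consistency of [1, Assumption 3.1] in the following weak form.

**Assumption 3.1** *For every $f\in\mathcal F$, the limit*

$$L(f):=\lim_{\epsilon\downarrow0}\frac{\mathcal R(f,\epsilon X)}{\|\mathcal R(f,\epsilon X)\|}$$

*exists, is the same for all $X\in\mathcal X$, and satisfies $\nabla f(0)^TL(f)<0$.*

**Remark 3.1** *The proof of Theorem 3.1 already applies to a rule on $\mathcal X$, for any $n\geq 2$, in the following two situations.*

1. *Some $X\in\mathcal X$ is collinear. A nonsingular matrix moves it onto the $x_2$-axis, which is all that the proof requires of $X$.*
2. *On the data of a quadratic function, the output does not depend on $X$. This is the form in which the assumption is used in the proof in [1]. For any $X\in\mathcal X$, the function $f=q+r$ has the data of $q$ at $X$, and $\frac14f\circ A$ has the data of $q$ at $A^{-1}X$. Hence (2) again gives $y=Ay$.*

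Assumption 3.1 itself is weaker than the second condition, because it says nothing about the length of the output. In the plane this difference matters.

**Example 3.1** Let $n=2$, suppose that $\mathcal X$ contains no collinear configuration, and let $f\in\mathcal P^*$. With $g,H$ as in Section 2.1, put $\kappa:=g^TH^{-1}g$. If $\kappa\ne0$, let $d:=-H^{-1}g/\kappa$. If $\kappa=0$, define $d$ by

$$g^Td=-1,\qquad d^THd=0.$$

This system has exactly one solution: the first equation describes a line $d_0+tH^{-1}g$, on which $d^THd=d_0^THd_0-2t$. Now set

$$\mathcal R(f,X):=\sigma d,\qquad \sigma:=\sum_{k=2}^m\big|g^T(x^{(k)}-x^{(1)})\big|.$$

Since $X$ is not collinear, $g^T\mathcal R(f,X)=-\sigma<0$. Assumption 3.1 holds with $L(f)=d/\|d\|$, which depends only on $g$ and $H$. Passing to $\lambda f\circ A$ and $A^{-1}X$ replaces $g,H,\kappa$ with $\lambda A^Tg,\ \lambda A^THA,\ \lambda\kappa$. It therefore replaces $d$ with $\lambda^{-1}A^{-1}d$ and $\sigma$ with $\lambda\sigma$, so (2) holds. The same formula defines a translation invariant rule at any base point $x^{(1)}$.

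Hence the theorem of [1] does not extend to planar rules that reject all collinear configurations. Part (a) of Proposition 3.1 below shows that this is the only exception. It uses the following variant of [1, Note 3.1].

**Note 3.1** *Let a descent rule for $\mathcal F$ on $\mathcal X$ satisfy Assumption 3.1 and be affine invariant up to length. If $f\in\mathcal F$ and a nonsingular matrix $B$ satisfy $Df(0)B=Df(0)$ and $L(f\circ B)=L(f)=:y$, then $By=y$.*

**Proof.** Normalize both sides of (2) for $\lambda=1$, the matrix $B$, and the configuration $\epsilon X$. Letting $\epsilon\downarrow0$ gives $y=By/\|By\|$. Applying $Df(0)$ and using $Df(0)y\ne0$ shows that $\|By\|=1$. □

**Proposition 3.1** *Let either (a) $\mathcal F=\mathcal P^*$ and $n\ge3$, or (b) $\mathcal F=\mathcal P$ and $n\ge2$. Then no descent rule for $\mathcal F$ on $\mathcal X$ that satisfies Assumption 3.1 is affine invariant up to length.*

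**Proof.** With $q$ from (3), define a function $\varphi$ and a nonsingular matrix $B$ by

$$\begin{aligned}
&\text{(a)} & \varphi(x)&:=q(x), & Bx&:=x-(x_1+2x_3)e_2+x_1e_3,\\
&\text{(b)} & \varphi(x)&:=x_1, & Bx&:=x+x_1e_2.
\end{aligned}$$

In both cases $\varphi\circ B=\varphi$ and $e_1^TB=e_1^T$, and $By=y$ forces $y_1=0$. By Note 3.1, it suffices to find $f\in\mathcal F$ with $\nabla f(0)=e_1$ and $L(f\circ B)=L(f)$. The function $\varphi$ lacks only coercivity, which is supplied as follows.

Fix $X\in\mathcal X$, choose $a_k\ne0$ orthogonal to $x^{(k)}$, and let $u(x):=\prod_{k=1}^m(a_k^Tx)^{2p}$. This is a nonzero, nonnegative, homogeneous polynomial of degree at least four. For any nonsingular $C$, the function $u\circ C$ and its first $p$ derivatives vanish at the points of $\epsilon C^{-1}X$ for all $\epsilon>0$. Adding $u\circ C$ thus preserves $\mathcal F$, and computing $L$ with the configuration $C^{-1}X$ gives

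$$L(\psi+u\circ C)=L(\psi)\qquad\text{for all }\psi\in\mathcal F. \tag{4}$$

The open sets $\{x\mid u(Cx)>0\}$ cover the unit sphere, so some finite sum $h:=\sum_ju\circ C_j$ is positive on the sphere. Then $f:=\varphi+h$ and $f\circ B=\varphi+h\circ B$ belong to $\mathcal F$, and $\nabla f(0)=e_1$. Since $h\circ B=\sum_ju\circ(C_jB)$, repeated use of (4) yields

$$L(f)=L(\varphi+h+h\circ B)=L(f\circ B).\qquad\square$$

The matrix in case (a) is a classical Eichler transvection, see for example [3, Section 3.1]. Case (b) recovers the result on degenerate functions in [1, Proposition 3.1].

### 3.3 The strictly convex case

Note 3.1 also gives the uniqueness of the Newton direction [1, Proposition 3.2], stated here for the limit $L(f)$. The reflection in the proof is the one of [1], written without a change of coordinates.

**Proposition 3.2** *Let $\mathcal F$ be the class of strictly convex quadratic functions with $\nabla f(0)\ne0$. If a descent rule for $\mathcal F$ on $\mathcal X$ satisfies Assumption 3.1 and is affine invariant up to length, then $L(f)$ is a positive multiple of the Newton step.*

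**Proof.** Let $g:=\nabla f(0)$, $H:=D^2f(0)$, and $s:=-H^{-1}g$. The matrix $P:=sg^T/(g^Ts)$ is the $H$-orthogonal projection onto the span of $s$. Up to a constant, $f(x)=\frac12(x-s)^TH(x-s)$, so the reflection $B:=2P-I$ satisfies $f\circ B=f$. By Note 3.1, $y:=L(f)$ is fixed by $B$. Hence $y=Py=(g^Ty/g^Ts)\,s$, and the factor is positive. □

## 4 Conclusion

For rules that accept arbitrary distinct support points, the theorem of Dai, Jarre, and Lieder follows from the identity $q\circ A=4q$ for a diagonal matrix $A$ that fixes a line. Local consistency becomes relevant only when collinear support points are rejected. It then rules out invariant descent rules for $\mathcal P^*$ in dimension three and higher, but not in the plane.
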